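\documentclass[11pt]{amsart}

\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[mathscr]{eucal}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assum}{Assumption}

\newcommand{\Pad}{{\mathscr P_{\mathsf{ad}}}}
\newcommand{\Uad}{{\mathscr U_{\mathsf{ad}}}}
\newcommand{\cU}{c_{\mathscr U}}
\newcommand{\Yscr}{{\mathscr Y}}
\newcommand{\Qscr}{{\mathscr Q}}
\newcommand{\Vc}{{V_\circ}}
\newcommand{\bmu}{{\bm\mu}}
\newcommand{\ya}{{y_{\mathsf a}}}
\newcommand{\ka}{{\kappa_{\mathsf a}}}
\newcommand{\CO}{{C(\overline\Omega)}}
\newcommand{\ddt}{\frac{\mathrm d}{\mathrm dt}}

\begin{document}

\title[Local well-posedness using a single contraction]{Local well-posedness of a one-dimensional elliptic-parabolic system using a single contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

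\begin{abstract}
Azmi, Petrocchi and Volkwein consider a simplified lithium-ion battery model on an interval, in which a parabolic and an elliptic equation are coupled by the term $\sqrt y\,\sinh q$. This paper gives a short proof of their theorem on local existence and uniqueness of weak solutions, for bounded inputs and strictly positive initial values in $H^1$. The coupling is truncated, and a multiple of $q$ is added to both sides of the elliptic equation. Solving two linear problems then defines a contraction for the pair $(y,q)$. No non-linear elliptic subproblem and no compactness argument is needed. The existence time is explicit and uniform over the admissible parameters and inputs.
\end{abstract}

\maketitle

%%-----------------------------
\section{Introduction}
\label{Sec:1}
%%-----------------------------

In models of lithium-ion cells, concentrations evolve by diffusion, while electric potentials adjust to them instantaneously. This leads to parabolic and elliptic partial differential equations (PDEs) linked by a reaction rate that grows exponentially in the potentials. Before parameters can be fitted in such a model, one has to know that they determine exactly one state. For this reason Azmi, Petrocchi and Volkwein \cite{APV23} begin their work on parameter optimization with the well-posedness of
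\begin{subequations}
\label{eq:system}
\begin{align}
y_t-\mu_1(\kappa_1y_x)_x&=\mu_2f(y,q)&&\text{in }(0,T)\times(0,L),\\
-\mu_3(\kappa_2q_x)_x+\mu_4f(y,q)&=0&&\text{in }(0,T)\times(0,L),
\end{align}
\end{subequations}
where $f(y,q)=\sqrt y\,\sinh q$. The concentration $y$ has no flux through the boundary. The potential $q$ vanishes at $x=0$ and is driven by a bounded current at $x=L$. For strictly positive initial values in $H^1$, their Theorem~2.3 asserts that a unique weak solution exists for a short time. Related material appears in \cite{APV24,Pet24}; our comparisons refer only to the arXiv text \cite{APV23}.

The usual approach to battery systems has two levels: the non-linear elliptic problem is solved for a prescribed concentration, and then a fixed point is sought in the concentration. Wu, Xu and Zou \cite{WXZ06} use the Leray--Schauder theorem on the first level and Schauder's theorem on the second, and so does \cite{APV23}. D\'iaz, G\'omez-Castro and Ramos \cite{DGR19} obtain the potentials by monotonicity. Recently, Xu \cite{Xu26} has combined truncation, the Browder--Minty theorem, a Lipschitz estimate for the elliptic solution map and contraction arguments in the concentrations. The models in \cite{DGR19,WXZ06,Xu26} are considerably richer than \eqref{eq:system}, and we make no claim about them.

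Our aim is to show that one level is enough for \eqref{eq:system}. We iterate on $y$ and $q$ together and solve only linear equations. The devices that make this work are known. Adding a linear term to both sides of an equation is standard in monotone iteration \cite{Sat72} and underlies the $L$-scheme of numerical analysis \cite{PRK04,Slo02}. Closest in method is \cite{BRKN17}, where contractivity of an $L$-scheme yields unique solvability of a fully discrete poromechanics problem. Iterating on differential and algebraic unknowns over a whole time interval is the idea of waveform relaxation \cite{LRS82}, and the exponentially weighted norm goes back to Bielecki \cite{Bie56}. Our two a-priori bounds are variants of those in \cite{APV23}.

The contributions of this paper are: (i) a proof of \cite[Theorem~2.3]{APV23} in which existence and uniqueness come from linear theory and one application of Banach's fixed point theorem, (ii) an explicit existence time, valid also for bounded measurable, uniformly positive diffusion coefficients.

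Section~\ref{Sec:2} contains the setting and the statements, and Section~\ref{Sec:3} draws conclusions. The proofs are collected in Appendix~\ref{Sec:A}.

%%-----------------------------
\section{The coupled system}
\label{Sec:2}
%%-----------------------------

We first fix the notion of solution and then state the results.

%%-----------------------------
\subsection{The data and the weak formulation}
\label{Sec:2.1}
%%-----------------------------

Fix $T,L>0$, and put $\Omega:=(0,L)$ and $Q_\tau:=(0,\tau)\times\Omega$ for $\tau\in(0,T]$. System \eqref{eq:system} is completed by
\begin{equation}
\label{eq:bc}
y_x(t,0)=y_x(t,L)=0,\quad q(t,0)=0,\quad\mu_3\kappa_2(L)q_x(t,L)=u(t),\quad y(0,\cdot)=y_\circ.
\end{equation}
The flux conditions are understood through the weak formulation below.

\begin{assum}
\label{assum}
\hfill
\begin{enumerate}
\item[1)] The parameter $\bmu$ ranges over $\Pad:=\prod_{i=1}^4[\mu_{\mathsf a,i},\mu_{\mathsf b,i}]$, where $0<\mu_{\mathsf a,i}\le\mu_{\mathsf b,i}$.
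\item[2)] We have $y_\circ\in H^1(\Omega)$ and $y_\circ\ge\ya$ on $\overline\Omega$ for a constant $\ya>0$.
\item[3)] The input $u$ ranges over $\Uad:=\{u\in L^2(0,T):u_{\mathsf a}\le u\le u_{\mathsf b}\text{ a.e.}\}$, where $u_{\mathsf a}\le u_{\mathsf b}$ lie in $L^\infty(0,T)$. Thus $|u|\le\cU:=\max\{\|u_{\mathsf a}\|_{L^\infty},\|u_{\mathsf b}\|_{L^\infty}\}$ a.e.
\item[4)] We have $\kappa_1,\kappa_2\in L^\infty(\Omega)$ and $\kappa_1,\kappa_2\ge\ka$ a.e.\ for a constant $\ka>0$.
\item[5)] The coupling is $f(s,r):=\sqrt s\,\sinh r$ for $s\ge0$ and $r\in\mathbb R$.
\end{enumerate}
\end{assum}

\begin{rem}
These are the hypotheses of \cite{APV23}, except that $\kappa_1$ and $\kappa_2$ need not be Lipschitz continuous.\hfill$\Diamond$
\end{rem}

We use the spaces $H:=L^2(\Omega)$, $V:=H^1(\Omega)\hookrightarrow\CO$ and $\Vc:=\{\phi\in V:\phi(0)=0\}$, the last with the norm $\|\phi\|_\Vc:=\|\phi'\|_H$. The diffusion terms give the symmetric forms
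\[
a^1_\bmu(\varphi,\phi):=\mu_1\int_\Omega\kappa_1\varphi'\phi'\,\mathrm dx,\qquad
a^2_\bmu(\varphi,\phi):=\mu_3\int_\Omega\kappa_2\varphi'\phi'\,\mathrm dx.
\]
Set $\nu:=\mu_{\mathsf a,3}\ka$. Every $\phi\in\Vc$ satisfies
\begin{equation}
\label{eq:poincare}
\|\phi\|_\CO\le\sqrt L\,\|\phi\|_\Vc,\qquad\|\phi\|_H\le L\,\|\phi\|_\Vc,\qquad a^2_\bmu(\phi,\phi)\ge\nu\,\|\phi\|_\Vc^2,
\end{equation}
where the first two inequalities follow from $\phi(x)=\int_0^x\phi'$. The states are sought in
\[
\Yscr^\tau:=L^2(0,\tau;V)\cap H^1(0,\tau;V')\cap C(\overline Q_\tau)\quad\text{and}\quad\Qscr^\tau:=L^\infty(0,\tau;\Vc).
\]
A \emph{weak solution} of \eqref{eq:system}--\eqref{eq:bc} on $[0,\tau]$ is a pair $(y,q)\in\Yscr^\tau\times\Qscr^\tau$ with $y\ge0$ such that, for almost all $t\in(0,\tau)$ and all $\varphi\in V$, $\phi\in\Vc$,
\begin{subequations}
\label{eq:weak}
\begin{align}
\label{eq:weak_y}
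\langle y_t,\varphi\rangle_{V',V}+a^1_\bmu(y,\varphi)&=\mu_2\langle f(y,q),\varphi\rangle_H,\qquad y(0)=y_\circ,\\
\label{eq:weak_q}
a^2_\bmu(q,\phi)+\mu_4\langle f(y,q),\phi\rangle_H&=u(t)\phi(L).
\end{align}
\end{subequations}

%%-----------------------------
\subsection{Existence and uniqueness locally in time}
\label{Sec:2.2}
%%-----------------------------

For $M>1$ we define
\begin{equation}
\label{eq:constants}
\Yscr^\tau_M:=\Big\{y\in C(\overline Q_\tau):\frac1M\le y\le M\Big\},\qquad R:=\frac{L\cU}{\nu},\qquad\Lambda:=\sqrt M\cosh R.
\end{equation}
The next theorem contains \cite[Theorem~2.3]{APV23} as the case $\tau=T_\circ$. Its proof occupies Appendix~\ref{Sec:A.1}.

\begin{thm}
\label{thm:main}
Under Assumption~\ref{assum}, set
\begin{equation}
\label{eq:MT}
M:=2\,\|y_\circ\|_\CO+\frac2\ya,\qquad T_\circ:=\min\Big\{T,\frac1{\mu_{\mathsf b,2}\Lambda M}\Big\}.
\end{equation}
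For all $\bmu\in\Pad$, $u\in\Uad$ and $\tau\in(0,T_\circ]$, problem \eqref{eq:system}--\eqref{eq:bc} has exactly one weak solution $(y,q)\in\Yscr^\tau_M\times\Qscr^\tau$ on $[0,\tau]$. It satisfies
\begin{gather}
\label{eq:bound_q}
\|q(t)\|_\CO\le\sqrt L\,\|q(t)\|_\Vc\le\frac L\nu\,|u(t)|\le R\quad\text{for almost all }t,\\
\label{eq:bound_y}
\ya-\mu_2\Lambda t\le y(t,x)\le\|y_\circ\|_\CO+\mu_2\Lambda t\quad\text{for all }(t,x)\in\overline Q_\tau.
\end{gather}
\end{thm}

\begin{rem}
\label{rem:M}
The time $T_\circ$ is the same for all admissible $\bmu$ and $u$, and it depends on $y_\circ$ only through $M$. By \eqref{eq:MT} we have $2/M\le\ya\le\|y_\circ\|_\CO\le M/2$ and $\mu_2\Lambda T_\circ\le1/M$. Hence \eqref{eq:bound_y} implies $1/M\le y(t,x)\le M$ for $t\le T_\circ$, with strict inequalities for $t<T_\circ$.\hfill$\Diamond$
\end{rem}

Two by-products are derived in Appendix~\ref{Sec:A.2}. The second recovers the elliptic result \cite[Theorem~2.2]{APV23}, with a constant independent of $M$.

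\begin{cor}
\label{cor}
Under Assumption~\ref{assum}, let $\bmu\in\Pad$ and $u\in\Uad$.
\begin{enumerate}
\item[1)] The pair from Theorem~\ref{thm:main} is the only weak solution on $[0,T_\circ]$, even if $y\in\Yscr_M^{T_\circ}$ is not required.
\item[2)] For any $M>1$ and any prescribed $y\in\Yscr^T_M$, equation \eqref{eq:weak_q} has exactly one solution $q\in\Qscr^T$, and \eqref{eq:bound_q} holds.
\end{enumerate}
\end{cor}

%%-----------------------------
\section{Conclusions}
\label{Sec:3}
%%-----------------------------

Under Assumption~\ref{assum}, local existence and uniqueness for \eqref{eq:system}--\eqref{eq:bc} reduce to one contraction estimate and two a-priori bounds. Compared with \cite{APV23}, the Leray--Schauder theorem, Schauder's theorem and the compact embeddings through fractional Sobolev spaces are no longer needed. The argument also covers two points that \cite[Appendix~A.2]{APV23} does not discuss: the change of $q$ with the argument of the fixed point map, and uniqueness for the coupled system.

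A two-level proof can avoid compactness as well, as in \cite{Xu26}. Before its outer iteration can start, however, it must solve a non-linear elliptic problem and show that the solution is Lipschitz in the concentration and measurable in time. Here these steps are replaced by an elementary observation: if a function has slopes in $[0,\Lambda]$, then so does $\Lambda$ times the identity minus that function. Without this shift, our estimate for the elliptic equation would carry the factor $\mu_4\Lambda L^2/\nu$, which does not become small on short time intervals. With it, the factor is $\mu_4\Lambda/(\mu_4\Lambda+\nu/L^2)<1$, whatever the size of the data.

%%-----------------------------
\setcounter{section}{0}
\renewcommand*{\thesection}{\Alph{section}}
\section{Appendix}
\label{Sec:A}
%%-----------------------------

%%-----------------------------
\subsection{Proof of Theorem~\ref{thm:main}}
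\label{Sec:A.1}
%%-----------------------------

Besides Banach's fixed point theorem and the Lax--Milgram lemma, we use the classical solvability of the linear heat equation: for $F\in L^2(Q_\tau)$ and $y_\circ\in V$, the problem
\[
\langle y_t,\varphi\rangle_{V',V}+a^1_\bmu(y,\varphi)=\langle F,\varphi\rangle_H\quad\text{for all }\varphi\in V,\qquad y(0)=y_\circ,
\]
has exactly one solution in $L^2(0,\tau;V)\cap H^1(0,\tau;V')$, and this solution lies in $H^1(0,\tau;H)\cap C([0,\tau];V)$. This is the case of a time-independent symmetric form in \cite[Theorems~1.1 and~4.2]{ADLO14}. In particular, $y\in\Yscr^\tau\cap H^1(Q_\tau)$.

\begin{description}
\item[Truncation]
On the rectangle $K:=[1/M,M]\times[-R,R]$ we have $|f|\le\Lambda$, $|\partial_sf|\le\Lambda$ and $0\le\partial_rf\le\Lambda$. Let $P:\mathbb R^2\to K$ be the componentwise projection, and put
\[
g(s,r):=f(P(s,r)),\qquad h(s,r):=\Lambda r-g(s,r).
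\]
Then $|g|\le\Lambda$ and $g(s,r)\,r\ge0$. The difference quotients of $g$ lie in $[-\Lambda,\Lambda]$ with respect to $s$, and in $[0,\Lambda]$ with respect to $r$. The same is therefore true of $h$. So both $g$ and $h$ are $\Lambda$-Lipschitz in each variable.

\item[Definition of $\mathcal T$]
For $(v,p)\in X:=L^2(Q_\tau)\times L^2(Q_\tau)$, let $\mathcal T(v,p):=(y,q)$ solve the two uncoupled linear problems
\begin{subequations}
\label{eq:linear}
\begin{align}
\label{eq:linear_y}
\langle y_t,\varphi\rangle_{V',V}+a^1_\bmu(y,\varphi)&=\mu_2\langle g(v,p),\varphi\rangle_H,\qquad y(0)=y_\circ,\\
\label{eq:linear_q}
a^2_\bmu(q,\phi)+\mu_4\Lambda\langle q,\phi\rangle_H&=\mu_4\langle h(v,p),\phi\rangle_H+u(t)\phi(L)
\end{align}
\end{subequations}
for almost all $t$ and all $\varphi\in V$, $\phi\in\Vc$. The first is the heat equation above. In the second, the Lax--Milgram lemma gives $q(t)$ as the image of $(h(v(t),p(t)),u(t))$ under a fixed bounded linear map $H\times\mathbb R\to\Vc$, so that $q\in L^2(0,\tau;\Vc)$. Thus $\mathcal T$ maps $X$ into itself. Since $\Lambda q-h(y,q)=g(y,q)$, its fixed points are exactly the pairs in $\Yscr^\tau\times L^2(0,\tau;\Vc)$ that solve \eqref{eq:weak} with $g$ in place of $f$.

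\item[Contractivity of $\mathcal T$]
For $\omega>0$ we give $X$ the equivalent norm $\|v\|_\omega+\|p\|_\omega$, where $\|v\|_\omega:=\|e^{-\omega t}v\|_{L^2(Q_\tau)}$. Let
\[
(\bar y,\bar q):=\mathcal T(v_1,p_1)-\mathcal T(v_2,p_2),\qquad d:=|v_1-v_2|+|p_1-p_2|.
\]
Subtract the two copies of \eqref{eq:linear} and test with $\bar y(t)$ and $\bar q(t)$. The Lipschitz bounds and \eqref{eq:poincare} give
\begin{equation}
\label{eq:energy}
\frac12\ddt\|\bar y\|_H^2\le\mu_2\Lambda\,\|d\|_H\|\bar y\|_H,\qquad
\Big(\mu_4\Lambda+\frac\nu{L^2}\Big)\|\bar q\|_H^2\le\mu_4\Lambda\,\|d\|_H\|\bar q\|_H.
\end{equation}
Multiply by $e^{-2\omega t}$ and integrate over $(0,\tau)$. As $\bar y(0)=0$, integration by parts shows that the first left-hand side becomes at least $\omega\|\bar y\|_\omega^2$. By the Cauchy--Schwarz inequality,
\[
\|\bar y\|_\omega+\|\bar q\|_\omega\le\Big(\frac{\mu_2\Lambda}\omega+\frac{\mu_4\Lambda}{\mu_4\Lambda+\nu/L^2}\Big)\big(\|v_1-v_2\|_\omega+\|p_1-p_2\|_\omega\big).
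\]
The factor is less than one for large $\omega$. Hence $\mathcal T$ has exactly one fixed point.

\item[Bound for $q$]
Let $(y,q)$ be either the fixed point or a weak solution. Test its elliptic equation with $q(t)$. Since $g(y,q)\,q\ge0$, respectively $f(y,q)\,q\ge0$, we get from \eqref{eq:poincare}
\[
\nu\,\|q(t)\|_\Vc^2\le u(t)\,q(t,L)\le\sqrt L\,|u(t)|\,\|q(t)\|_\Vc.
\]
This proves \eqref{eq:bound_q} in both cases.

\item[Bound for $y$]
Let $(y,q)$ be the fixed point, and consider the positive parts
\[
w_+:=\big(y-\|y_\circ\|_\CO-\mu_2\Lambda t\big)^+,\qquad w_-:=\big(\ya-\mu_2\Lambda t-y\big)^+.
\]
They lie in $H^1(Q_\tau)$ and vanish at $t=0$. Testing \eqref{eq:linear_y} with $\pm w_\pm(t)$ and using the chain rule for positive parts, we find
\[
\frac12\ddt\|w_\pm\|_H^2+a^1_\bmu(w_\pm,w_\pm)=\mu_2\,\langle\pm g(y,q)-\Lambda,w_\pm\rangle_H\le0.
\]
Hence $w_\pm=0$, which is \eqref{eq:bound_y}.

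\item[Existence and uniqueness]
By the two bounds and Remark~\ref{rem:M}, the fixed point belongs to $\Yscr^\tau_M\times\Qscr^\tau$ and takes its values in $K$. There $g=f$, so it is a weak solution. Conversely, any weak solution in $\Yscr^\tau_M\times\Qscr^\tau$ takes its values in $K$ by the bound for $q$. It therefore solves \eqref{eq:weak} with $g$ in place of $f$, and so it is the fixed point of $\mathcal T$.\qed
\end{description}

%%-----------------------------
\subsection{Proof of Corollary~\ref{cor}}
\label{Sec:A.2}
%%-----------------------------

1) Let $(y,q)$ be a weak solution on $[0,T_\circ]$. Since $y$ is uniformly continuous and $2/M\le y_\circ\le M/2$, there is a largest $\tau\in(0,T_\circ]$ with $y\in\Yscr^\tau_M$. By Theorem~\ref{thm:main}, \eqref{eq:bound_y} holds on $\overline Q_\tau$. If $\tau<T_\circ$, then Remark~\ref{rem:M} gives $1/M<y(\tau,\cdot)<M$ on $\overline\Omega$, and $\tau$ could be increased. Hence $\tau=T_\circ$, and the uniqueness statement of the theorem applies.

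2) Define $g$ and $h$ with the given $M$, and take $\tau=T$ and $v=y$ in \eqref{eq:linear_q}. The second inequality in \eqref{eq:energy}, with $d=|p_1-p_2|$, shows that $p\mapsto q$ is a contraction on $L^2(Q_T)$. So \eqref{eq:weak_q} with $g$ in place of $f$ has exactly one solution in $L^2(0,T;\Vc)$. The bound for $q$ used only the elliptic equation, with either $f$ or $g$. Solutions of both equations thus satisfy \eqref{eq:bound_q}, and the two equations have the same solutions.\qed

%%-----------------------------
\begin{thebibliography}{99}

\bibitem{ADLO14}
W.~Arendt, D.~Dier, H.~Laasri and E.~M.~Ouhabaz.
Maximal regularity for evolution equations governed by non-autonomous forms.
\emph{Adv. Differential Equations} 19 (2014), 1043--1066. Theorem numbers as in arXiv:1303.1166.

\bibitem{APV23}
B.~Azmi, A.~Petrocchi and S.~Volkwein.
Adaptive parameter optimization for an elliptic-parabolic system using the reduced-basis method with hierarchical a-posteriori error analysis.
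arXiv:2307.12723, 2023.

\bibitem{APV24}
B.~Azmi, A.~Petrocchi and S.~Volkwein.
Parameter optimization for elliptic-parabolic systems by an adaptive trust-region reduced basis method.
\emph{Advances in Applied Mechanics} 59 (2024), 109--145.

\bibitem{Bie56}
A.~Bielecki.
Une remarque sur la m\'ethode de Banach--Cacciopoli--Tikhonov dans la th\'eorie des \'equations diff\'erentielles ordinaires.
\emph{Bull. Acad. Polon. Sci. Cl. III} 4 (1956), 261--264.

\bibitem{BRKN17}
M.~Borregales, F.~A.~Radu, K.~Kumar and J.~M.~Nordbotten.
Robust iterative schemes for non-linear poromechanics.
arXiv:1702.00328, 2017.

\bibitem{DGR19}
J.~I.~D\'iaz, D.~G\'omez-Castro and A.~M.~Ramos.
On the well-posedness of a multiscale mathematical model for Lithium-ion batteries.
arXiv:1802.06353, 2018.

\bibitem{LRS82}
E.~Lelarasmee, A.~E.~Ruehli and A.~L.~Sangiovanni-Vincentelli.
The waveform relaxation method for time-domain analysis of large scale integrated circuits.
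\emph{IEEE Trans. Comput.-Aided Des. Integr. Circuits Syst.} 1 (1982), 131--145.

\bibitem{Pet24}
A.~Petrocchi.
\emph{Optimal Input Design for Large-Scale Inverse Problems using PDE-Constrained Optimization}.
Dissertation, Universit\"at Konstanz, 2024.

\bibitem{PRK04}
I.~S.~Pop, F.~Radu and P.~Knabner.
Mixed finite elements for the Richards' equation: linearization procedure.
\emph{J. Comput. Appl. Math.} 168 (2004), 365--373.

\bibitem{Sat72}
D.~H.~Sattinger.
Monotone methods in nonlinear elliptic and parabolic boundary value problems.
\emph{Indiana Univ. Math. J.} 21 (1972), 979--1000.

\bibitem{Slo02}
M.~Slodi\v cka.
A robust and efficient linearization scheme for doubly nonlinear and degenerate parabolic problems arising in flow in porous media.
\emph{SIAM J. Sci. Comput.} 23 (2002), 1593--1614.

\bibitem{WXZ06}
J.~Wu, J.~Xu and H.~Zou.
On the well-posedness of a mathematical model for lithium-ion battery systems.
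\emph{Methods Appl. Anal.} 13 (2006), 275--298.

\bibitem{Xu26}
S.~Xu.
Local existence and uniqueness of weak solutions to the multidimensional Doyle--Fuller--Newman model.
arXiv:2612.33200, 2026.

\end{thebibliography}

\end{document}
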